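# Lossless Guided Speculative Inference and Its Optimal Rejection Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided Speculative Inference (GSI) approximates the reward-tilted policy $\pi_{\beta,B}\propto\pi_Be^{\beta r}$ of a target model $\pi_B$. It scores $n$ drafts from a small model $\pi_S$, and generates from $\pi_B$ only if it rejects them. We ask how often a method with access to the same scores must reject if its output is to follow $\pi_{\beta,B}$ *exactly*. For rewards in $[0,R]$, and under a moment condition, the answer is

$$(1+o(1))\,\frac{1}{e\,z}\sqrt{\frac{\chi^2(\pi_B\|\pi_S)}{n\log n}},\qquad z=\mathbb E_{\pi_B}\big[e^{\beta(r-R)}\big].$$

The lower bound holds at each individual instance, and one algorithm attains it without knowing $z$, $\chi^2$ or a coverage constant. We also give a much simpler exact algorithm, with a finite-$n$ rejection bound of order $n^{-1/2}$, that uses the least possible expected number of target samples. In contrast, an exact method that decides from the tilted rewards alone must reject with probability at least $1-z$ for every $n$.

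## 1 Introduction

Reward-guided decoding improves a language model by generating several candidates for each reasoning step and letting a reward model choose among them. Generating from a large model is slow, but scoring given candidates with it takes one parallel pass. Geuter, Mroueh and Alvarez-Melis (2025) exploit this in GSI. They draw $n$ steps from a draft model and select one by soft best-of-$n$ with the *tilted reward*

$$\tilde r=r+\beta^{-1}\log(\pi_B/\pi_S).$$

If the selected step falls below a threshold, they reject it and generate from the target model. Their distributional guarantee concerns the selection rule. The rejection step is there because it helps empirically.

In speculative decoding, rejection is what makes the output exact. It is natural to ask whether it can play that role in GSI, and how rarely it could then be used. Token-level methods do not answer this question, because their multi-draft acceptance rules involve sums over the vocabulary. Such sums are unavailable for whole reasoning steps. A verifier knows the scores of the steps it has drawn, and it does not know how much target mass the draft model misses.

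**Contributions.** We determine the cost of exactness in this setting.

- Rejecting on the basis of $\tilde r$ alone forces a rejection probability of at least $1-z$, however large $n$ is (Proposition 1).
- Keeping the reward and the likelihood ratio separate removes this obstacle. A short algorithm is exact for every $n$ and every pair of models, and rejects with probability at most $z^{-1}\big(\sqrt{(\chi^2+1)/n}+1/n\big)$ (Theorem 2). Its expected number of target samples is optimal (Theorem 3).
- Our main result identifies the optimal rejection probability, including its leading constant (Theorem 4). It has order $(n\log n)^{-1/2}$.

## 2 Related Work

**Approximate Test-Time Alignment.** GSI builds on soft best-of-$n$ (Verdun et al., 2025). Related step-level methods include RSD (Liao et al., 2025), SPECS (Cemri et al., 2025) and GSI with several drafters (Rowan and Khisti, 2026). Liu, Wan and Gündüz (2026) modify GSI to converge geometrically to a *clipped* tilted policy. Clipped rejection sampling is analyzed by Block and Polyanskiy (2023) and Huang et al. (2025). Shin, Pang and Jun (2026) match its best guarantee without tuning, and obtain the minimax error for bounded weights. All of these allow an error at finite $n$. We require zero error and minimize the use of the target model.

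**Lossless Speculation.** Single-draft speculative sampling (Leviathan et al., 2023; Chen et al., 2023) can be implemented with pointwise likelihood ratios, as in the usual maximal coupling algorithm (see Jacob et al., 2020). It rejects with probability $\mathrm{TV}(\pi_S,\pi_B)$. Multi-draft verifiers reject less often, but use the two full distributions (Sun et al., 2023; Miao et al., 2024; Khisti et al., 2024). Classical rejection sampling instead needs a known bound on $\pi_B/\pi_S$. We know of no earlier determination of the optimal rejection rate when neither kind of information is available, even for constant rewards.

**Probabilistic Tools.** Algorithm 1 rests on a classical fact from ruin theory: starting from zero surplus, the claim that causes ruin is size-biased (Dufresne and Gerber, 1988). Similar balancing rules appear in extra head schemes (Liggett, 2002; Holroyd and Peres, 2005), and Bozzi (2026) uses a regenerative construction for approximate sampling. Algorithm 2 contains a Bernoulli factory in the spirit of Keane and O'Brien (1994) and Nacu and Peres (2005), built from a betting martingale (Waudby-Smith and Ramdas, 2024). Our main lower bound uses a change of measure similar to that of Brown and Low (1996).

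## 3 Background

We fix a context and omit it from the notation. Let $\mathcal Y$ be the countably infinite set of reasoning steps, and let $\beta,R>0$ be known. An *instance* consists of distributions $\pi_S,\pi_B$ on $\mathcal Y$ and a reward $r:\mathcal Y\to[0,R]$. We write $\mathbb E_S$ and $\mathbb E_B$ for expectations under the two models.

**The Tilted Policy.** Define

$$L=\frac{\pi_B}{\pi_S}\in[0,\infty],\qquad g=e^{\beta(r-R)}\in(0,1],\qquad z=\mathbb E_B[g],\qquad \sigma^2=\chi^2(\pi_B\|\pi_S).$$

Then $\pi_{\beta,B}=g\pi_B/z$ and $\tilde r=R+\beta^{-1}\log(Lg)$. If $\pi_B\ll\pi_S$, then $\mathbb E_S[L]=1$ and $\sigma^2=\mathbb E_S(L-1)^2$. Otherwise $\sigma=\infty$.

**Score-Based Schemes.** The *score* of a step $y$ is the pair $(L(y),r(y))$. A *scheme* first draws $n$ independent drafts from $\pi_S$. It then draws a random number $N\ge0$ of independent samples from $\pi_B$, and returns one of the steps it has drawn. Every decision is a randomized function of the scores seen so far. One step of GSI is such a scheme.

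A scheme *rejects* if $N\ge1$, and we write $\delta_n=\mathbb P(N\ge1)$. It is *lossless* if, on every instance, it halts almost surely and its output has law $\pi_{\beta,B}$.

**Latency.** Target samples can be generated in parallel batches of size $n$, as in GSI. The expected number of batches satisfies

$$\delta_n\le\mathbb E\lceil N/n\rceil\le\delta_n+\mathbb E[N]/n.\tag{1}$$

## 4 Lossless Guided Speculative Inference

A lossless scheme must allow for a high-reward step that the draft model never proposes. If this step has target mass $\epsilon$, then $\mathbb E_S[L]=1-\epsilon$. The likelihood ratios of the drafts therefore carry evidence about it. The tilted reward loses this evidence, since it cannot distinguish a small ratio from a low reward.

**Proposition 1.** *Suppose a lossless scheme decides whether to reject using only the tilted rewards of its drafts. Then $\delta_n\ge1-z$ on every instance and for every $n$.*

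For example, take the values $\beta=20$ and $R=1$ used in GSI. If no step has reward above $0.8$, such a scheme rejects more than $98\%$ of the time.

### 4.1 A Simple Lossless Algorithm

Algorithm 1 treats the two parts of the score separately. The likelihood ratios pay down a running deficit $d$, and a step that clears the deficit is accepted with probability $g$. If the drafts run out, the target model takes over *from the current deficit*. Carrying the deficit over is what makes the output exact.

> **Algorithm 1: Lossless GSI**
>
> Draw drafts $y_1,\dots,y_n\sim\pi_S$ and set $d\leftarrow0$. For $k=1,2,\dots$:
>
> 1. If $k\le n$, draw $\xi\sim\mathrm{Exp}(1)$ and set $d\leftarrow d+\xi-L(y_k)$.
> 2. If $k>n$, draw $y_k\sim\pi_B$ and $U\sim\mathrm{Unif}(0,1)$, and set $d\leftarrow d-U\,L(y_k)$.
> 3. If $d<0$, return $y_k$ with probability $g(y_k)$, and with the remaining probability reset $d\leftarrow0$.

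**Theorem 2.** *For every $n\ge1$, Algorithm 1 is lossless, has $\mathbb E[N]=1/z$, and satisfies*

$$\delta_n\le\frac1z\left(\sqrt{\frac{\sigma^2+1}{n}}+\frac1n\right).$$

The expression $e^{\beta R}\sqrt{(\sigma^2+1)/n}$ governs the reward-gap bound of Geuter et al. Here the reward gap and the KL error are both zero. The same expression, with $e^{\beta R}$ improved to $1/z$, now controls the rejection probability. For $\sigma^2=1.5$, $z=0.8$ and $n=256$, the bound is below $0.13$.

Plain rejection sampling from $\pi_B$ also uses $1/z$ target samples on average. No number of drafts can improve on this.

**Theorem 3.** *Every lossless scheme has $\mathbb E[N]\ge1/z$ on every instance with $\pi_B\ll\pi_S$ and $\pi_B\ne\pi_S$.*

Lossless speculation therefore saves latency by concentrating the target samples into rare parallel batches. By (1), the remaining question is how rare these can be.

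### 4.2 The Optimal Rejection Rate

The upper bound needs a moment condition. It is weaker than the coverage assumption $C_\infty:=\sup L<\infty$ of Geuter et al., and losslessness does not depend on it.

**Assumption 1.** $\mathbb E_B[L^{1+\gamma}]<\infty$ for some $\gamma>0$.

**Theorem 4.**

*(a) For every sequence of lossless schemes and every instance with $\pi_B\ll\pi_S$,*

$$\liminf_{n\to\infty}\sqrt{n\log n}\;\delta_n\ge\frac{\sigma}{e\,z}.$$

*(b) Algorithm 2 below is lossless. On every instance satisfying Assumption 1, it has $\mathbb E[N]=O(\log n)$ and*

$$\lim_{n\to\infty}\sqrt{n\log n}\;\delta_n=\frac{\sigma}{e\,z}.$$

By (1), the same sharp law holds for the expected number of target batches. Part (a) shows that a scheme cannot do better even on a single instance chosen in advance. On instances with $C_\infty<\infty$, it also applies to schemes that are lossless only when $C_\infty\le C_n$, provided $C_n/n\to\infty$ (Remark 6).

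Algorithm 2 runs Algorithm 1 if $n<10^4$. Otherwise it sets

$$\ell=\log n,\quad \eta=\ell^{-1/4},\quad M=\sqrt n/\ell^2,\quad K_0=\lceil\sqrt\ell\,\rceil,\quad m=\lfloor n/\ell\rfloor,\quad b=n-3m.$$

Let $X=\min(L,M)$. The mass lost by clipping is

$$\epsilon=1-\mathbb E_S[X]=\mathbb E_B(1-M/L)_+ .$$

We *mark* each target sample $y$ independently with probability $(1-M/L(y))_+$. A target sample is then marked with probability $\epsilon$, and a marked sample has law $\nu=(\pi_B-M\pi_S)_+/\epsilon$.

> **Algorithm 2: Rate-optimal lossless GSI**
>
> Split the drafts into blocks I, II and III of size $m$, and block IV of size $b$.
>
> 1. Set $K\leftarrow0$ and repeat the following trial. With probability $2/(M+2)$, *skip* and increase $K$ by one. Otherwise take the next draft $y$ of block I and *select* it with probability $g(y)X(y)/M$. Stop when a draft is selected, block I is exhausted, or $K=K_0$.
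> 2. Generate a coin $\kappa\sim\mathrm{Bernoulli}\big(1-(1-\epsilon/2)^K\big)$ with Algorithm 3.
> 3. If $\kappa=0$ and a draft was selected, return it. If $\kappa=1$, draw fresh target samples until one is marked, and return that sample $y$ with probability $g(y)$.
> 4. If nothing has been returned, run Algorithm 1 on block III.

The skipped trials stand for visits to the target model that would restore the clipped mass. The coin records whether any of them would have found that mass. The difficulty is to generate this coin exactly, with $\epsilon$ unknown, while almost never sampling from $\pi_B$.

Algorithm 3 does so with two factors that cancel in expectation. It lets the coin succeed only if $D$ further target samples are unmarked, which multiplies the success probability by $(1-\epsilon)^D$. A weight $W$ computed from the drafts compensates for this. The reduced probability is at most about $K/(2eD)$ *for every* $\epsilon$, because $\epsilon(1-\epsilon)^D\le1/(eD)$. The coin can therefore usually be set to zero before any target sample is drawn.

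> **Algorithm 3: The coin**
>
> If $K=0$, return $0$. Otherwise define $\Gamma(0)=1-2^{-K}$ and, for $D\ge1$,
> $$\Gamma(D)=\min\Big\{1-2^{-K},\ \frac{K}{2D}\Big(\frac1e+\frac1\ell\Big)\Big\}.$$
>
> 1. Let $\hat w$ be the average of $(1-X)^2+1/\ell$ over block II, and put $t=(1-\eta)\sqrt{\ell/(n\hat w)}$.
> 2. Let $X_1,\dots,X_b$ be the clipped ratios in block IV. Draw independent $G_i$ with $\mathbb P(G_i=j)=t^j/(1+t)^{j+1}$ for $j\ge0$. Put
> $$W_k=\prod_{i\le k}\big(1+t(1-X_i)\big),\qquad D_k=\sum_{i\le k}G_i.$$
> 3. Let $\tau$ be the first $k\in\{0,\dots,b\}$ with $(1+t)W_k\Gamma(D_k)>1$, or $b$ if there is none. Put $W=W_\tau$ and $D=D_\tau$. With probability $1-W\Gamma(D)$, return $0$.
> 4. Otherwise draw $Q=K+\lceil\ell D\rceil$ target samples, with mark indicators $\omega_1,\dots,\omega_Q$. Let $q$ be the average, over all permutations of these indicators, of
> $$\big(1-2^{-(\omega_1+\dots+\omega_K)}\big)\prod_{j=K+1}^{K+D}(1-\omega_j).$$
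> Return $1$ with probability $q/\Gamma(D)$, and $0$ otherwise.

The average $q$ depends only on the number of marks, and is a hypergeometric sum with at most $K$ terms. All proofs are in Appendix A.

## 5 Discussion

The scores that GSI already computes suffice to sample its target exactly, with no coverage assumption. The optimal rejection rate separates into a factor $1/z$ from the reward and a factor $\sigma$ from the mismatch between the models.

The lower bounds concern score-based schemes. They do not cover methods that inspect token-level distributions or add up the probabilities of individual steps. Exactness refers to the per-step tilted policy, which is also the target of GSI. The error terms in Theorem 4(b) decay slowly, so Algorithm 1 is the natural candidate at current batch sizes, although we have not evaluated it on language models. We leave open whether one scheme can attain both the optimal rejection constant and $\mathbb E[N]=1/z$.

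## A Proofs

### A.1 Proof of Proposition 1

For a given scheme, let $\phi\in[0,1]$ be its probability of rejecting, as a function of the $n$ draft scores.

**Lemma 5.** *Let $\mu$ be a discrete law on $[0,\infty)\times[0,R]$ with $\mathbb E_\mu[L]=1-\epsilon<1$. Every lossless scheme satisfies*

$$\mathbb E_{\mu^{\otimes n}}[\phi]\ge\frac{\epsilon}{\epsilon+\mathbb E_\mu[Lg]}.$$

*Proof.* Define an instance $\mathcal I_\mu$ as follows. For each atom $s=(l,a)$ of $\mu$, take a step with draft probability $\mu(s)$, target probability $l\mu(s)$ and reward $a$. Add a step $*$ with draft probability $0$, target probability $\epsilon$ and reward $R$.

The draft scores have law $\mu$, and the right-hand side equals $\pi_{\beta,B}(*)$. The scheme can return $*$ only if it rejects. ∎

To prove Proposition 1, let $\mu$ be the law of $(Lg,R)$ under $\pi_S$. The tilted rewards have the same law under $\mu$ as in the given instance, so $\mathbb E_{\mu^{\otimes n}}[\phi]=\delta_n$. If $z<1$, Lemma 5 gives

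$$\delta_n\ge1-\mathbb E_S[Lg]\ge1-z.$$

The case $z=1$ is trivial. ∎

**Remark 6.** Suppose the scheme is lossless only on instances with $C_\infty\le C$, where $C>2$, and suppose $L\le C$ under $\mu$. In $\mathcal I_\mu$, mix both models with the point mass at $*$, giving it weight $\alpha=\epsilon/(C-1)$. Then $L(*)\le C$, all other scores are unchanged, and $\pi_{\beta,B}(*)$ does not decrease. The step $*$ appears among the drafts with probability at most $n\alpha$.

Lemma 5 therefore holds with $n\epsilon/(C-1)$ subtracted from its right-hand side. This correction is $o(\epsilon)$ when $C/n\to\infty$, so it does not affect the proof in A.4.

### A.2 Proof of Theorem 2

**Step 1: The target phase.** Fix a bounded function $f$ on $\mathcal Y$ and a constant $c$. Let $V(d)$ be the expectation of $f(\text{output})+cN$ when the algorithm starts at deficit $d\ge0$ with no drafts left.

For $Y\sim\pi_B$, the decrement $H=UL(Y)$ is almost surely positive. From $d=0$ the algorithm is therefore ordinary rejection sampling, and

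$$V(0)=\mathbb E_{\pi_{\beta,B}}[f]+c/z.\tag{2}$$

Clearing a deficit $d$ takes $O(1+d)$ samples in expectation, so $|V(d)|=O(1+d)$.

On $(0,\infty)$, the variable $H$ has density $h\mapsto\pi_S(L>h)$. Moreover, $\mathbb P(Y=y,\,H>d)=(\pi_B(y)-d\pi_S(y))_+$. Put $F=gf+(1-g)V(0)$. Conditioning on the first sample gives

$$V(d)=c+\sum_y\big(\pi_B(y)-d\pi_S(y)\big)_+F(y)+\int_0^dV(d-h)\,\pi_S(L>h)\,\mathrm dh.\tag{3}$$

**Step 2: A draft does not change the value.** By Fubini's theorem, the sum and the integral in (3) equal, respectively,

$$\mathbb E_B[F]-\int_0^d\mathbb E_S[F;\,L>u]\,\mathrm du
\qquad\text{and}\qquad
\int_0^d\Big(V(u)-\mathbb E_S[V(u-L);\,L\le u]\Big)\mathrm du.$$

Define $A(u)=\mathbb E_S[F;\,L>u]+\mathbb E_S[V(u-L);\,L\le u]$. Since $V(0)=c+\mathbb E_B[F]$, we obtain

$$V(d)=V(0)+\int_0^d\big(V(u)-A(u)\big)\,\mathrm du.$$

Thus $e^{-d}V(d)$ is locally absolutely continuous with derivative $-e^{-d}A(d)$. It also tends to zero at infinity, so

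$$V(d)=\int_0^\infty e^{-\xi}A(d+\xi)\,\mathrm d\xi.$$

The right-hand side is the value of one draft iteration followed by the target phase. By induction, the value with any number of drafts is $V(d)$. Taking $c=0$ in (2) proves losslessness, and taking $f=0$ and $c=1$ gives $\mathbb E[N]=1/z$.

**Step 3: The rejection probability.** Assume $\sigma<\infty$, and run the draft iteration on an infinite sequence of drafts. The walk $S_k=\sum_{i\le k}(\xi_i-L(y_i))$ has continuously distributed increments of mean zero and variance $s^2=\sigma^2+1$. Let $T=\min\{k:S_k<0\}$. Reversing the first $k$ increments gives

$$\mathbb P(T>k)=\mathbb P\Big(S_k>\max_{0\le j<k}S_j\Big).$$

Given the latter event, the increase of the maximum is $\mathrm{Exp}(1)$, by memorylessness of $\xi_k$. Hence

$$\sum_{k=1}^n\mathbb P(T>k)=\mathbb E\max_{0\le k\le n}S_k=\sum_{k=1}^n\frac{\mathbb E(S_k)_+}{k}\le\sum_{k=1}^n\frac{s}{2\sqrt k}\le s\sqrt n.$$

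The second equality is the identity of Kac (1954), valid for any i.i.d. integrable increments. It follows that $T<\infty$ almost surely and $\mathbb E\min(T,n)\le1+s\sqrt n$.

Applying losslessness with $g\equiv1$ and letting $n\to\infty$ shows that $y_T\sim\pi_B$. The cycles between resets are therefore i.i.d., and each ends in a return with probability $z$. Let $T_1,\dots,T_J$ be the cycle lengths up to the return, so that $\mathbb E[J]=1/z$. Rejection implies $\sum_{j\le J}\min(T_j,n)\ge n$. Markov's inequality and Wald's identity give $\delta_n\le(1+s\sqrt n)/(zn)$. ∎

### A.3 Proof of Theorem 3

**Step 1: A perturbed instance.** Let $\mu$ be the law of a draft score. For large $c$, let $v$ be $-\min(L,c)$, standardized to have mean $0$ and variance $1$ under $\mu$. Then $v$ is bounded. Put

$$\rho=-\mathbb E_\mu[vL]=-\mathbb E_B[v].$$

Both $\min(L,c)$ and $(L-c)_+$ are nondecreasing in $L$, so their covariance is nonnegative. Therefore $\rho$ is at least the standard deviation of $\min(L,c)$. This standard deviation is positive and tends to $\sigma$ as $c\to\infty$.

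For small $\theta>0$, let $\mu_\theta=(1+\theta v)\mu$. Under $\mu_\theta$, the mean of $L$ is $1-\theta\rho$. In the instance $\mathcal I_{\mu_\theta}$ of Lemma 5,

$$\pi_B(*)=\theta\rho,\qquad\pi_{\beta,B}(*)=\frac{\theta\rho}{z+O(\theta)}.\tag{4}$$

**Step 2: Change of measure.** To return $*$, the scheme must draw it from the target model. We decompose according to the first time this happens.

Let $\Lambda_k$ be the product of $1+\theta v$ over the $n$ drafts and the first $k$ target samples. On sequences avoiding $*$, this is the likelihood ratio of the scores between $\mathcal I_{\mu_\theta}$ and the original instance. The next target sample is $*$ with probability $\theta\rho$. Dividing by $\theta\rho$ and using (4) gives

$$\frac1{z+O(\theta)}\le\sum_{k\ge0}\mathbb E\big[\mathbf 1\{N>k\}\Lambda_k\big]\le a\,\mathbb E[N]+a^{1-p}\sum_{k\ge0}\mathbb E[\Lambda_k^p]$$

for all $a,p>1$. The expectations refer to the original instance, and we used $x\le a+a^{1-p}x^p$ for $x\ge0$.

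Take $p=\theta^{-1/2}$. Then

$$\mathbb E_B(1+\theta v)^p\le\mathbb E_B\,e^{\sqrt\theta\,v}=1-\rho\sqrt\theta+O(\theta).$$

For fixed $n$, the draft factors stay bounded as $\theta\to0$. Hence $\sum_k\mathbb E[\Lambda_k^p]=O(\theta^{-1/2})$, and the last term above tends to zero. This gives $1/z\le a\,\mathbb E[N]$. Let $a\downarrow1$. ∎

### A.4 Proof of Theorem 4(a)

The case $\sigma=0$ is trivial. Otherwise use $v$, $\rho$ and $\mu_\theta$ from A.3, with $\ell=\log n$ and $\theta=(n\ell)^{-1/2}$. Let $\Lambda$ be the product of $1+\theta v$ over the drafts. Since $v$ is bounded and $\ell\theta\to0$,

$$\mathbb E[\Lambda^\ell]\le\big(\mathbb E_\mu e^{\ell\theta v}\big)^n=\exp\big((1+o(1))\,\ell/2\big).$$

Lemma 5, equation (4), Hölder's inequality and $0\le\phi\le1$ give

$$\frac{\theta\rho}{z+O(\theta)}\le\mathbb E[\phi\Lambda]\le\delta_n^{1-1/\ell}\,e^{1/2+o(1)}.$$

Thus $\delta_n^{1-1/\ell}\ge a_n$, where $a_n=(1+o(1))\,e^{-1/2}\theta\rho/z$. Since $\log a_n=-(1/2+o(1))\ell$, we conclude that

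$$\delta_n\ge a_n\cdot a_n^{1/(\ell-1)}=(1+o(1))\frac{\rho}{e\,z\sqrt{n\ell}}.$$

Finally, let $c\to\infty$ in the definition of $v$. ∎

### A.5 Proof of Theorem 4(b)

**Lemma 7.** *On every instance, Algorithm 3 is well defined. Given the outcome of line 1 of Algorithm 2, it returns $1$ with probability $1-(1-\epsilon/2)^K$.*

*Proof.* Assume $K\ge1$ and condition on $t$. Since $\hat w\ge1/\ell$ and $M\ge1$,

$$t\le\ell/\sqrt n,\qquad|t(1-X_i)|\le tM\le1/\ell.\tag{5}$$

Each factor of $W_k$ therefore lies in $(0,1+t]$. The function $\Gamma$ is nonincreasing and $W_0\Gamma(0)<1$, so the definition of $\tau$ ensures $W\Gamma(D)\le1$.

Next we check that $q\le\Gamma(D)$. Clearly $q\le1-2^{-K}$, and $q=0$ if there are no marks. Suppose $D\ge1$ and there are $J\ge1$ marks, and put $x=(J-1)/(Q-1)$. Under a uniform permutation, the probability that one given position is marked and $D$ other given positions are unmarked is at most

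$$\frac JQ(1-x)^D\le\frac1Q+x(1-x)^D\le\frac1D\Big(\frac1\ell+\frac1e\Big).$$

Since $1-2^{-j}\le j/2$ for integers $j\ge0$, summing over the first $K$ positions gives $q\le\Gamma(D)$.

The marks are independent $\mathrm{Bernoulli}(\epsilon)$ variables. With the convention $0^0=1$, it follows that

$$\mathbb P(\kappa=1)=\mathbb E[Wq]=\big(1-(1-\epsilon/2)^K\big)\,\mathbb E\big[W_\tau(1-\epsilon)^{D_\tau}\big].$$

Now $\mathbb E[1+t(1-X_i)]=1+t\epsilon$ and $\mathbb E(1-\epsilon)^{G_i}=1/(1+t\epsilon)$. Hence $W_k(1-\epsilon)^{D_k}$ is a martingale of mean one. The stopping time $\tau$ is bounded, so the last expectation equals one. ∎

**Step 1: Losslessness.** Consider an idealized version of line 1 of Algorithm 2, in which each skipped trial is independently *live* with probability $\epsilon/2$. A live trial draws $y\sim\nu$, returns it with probability $g(y)$, and ends the process in either case. A selected draft is returned at once. The other stopping conditions are unchanged.

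By Lemma 7, $\kappa$ has the same conditional law as the indicator that one of the $K$ skipped trials is live. Lines 1–3 therefore have the same outcome distribution as the idealized process. One trial of that process returns $y$ with probability

$$\frac{g(y)}{M+2}\Big(\min\{\pi_B(y),M\pi_S(y)\}+\big(\pi_B(y)-M\pi_S(y)\big)_+\Big)=\frac{z\,\pi_{\beta,B}(y)}{M+2}.$$

Whether a trial takes place depends only on earlier trials. Summing over trials shows that lines 1–3 return $y$ with probability proportional to $\pi_{\beta,B}(y)$. With the remaining probability, line 4 supplies an independent exact sample, by Theorem 2.

**Step 2: The size of the bet.** From now on Assumption 1 holds, $n$ is large, and implicit constants may depend on the instance. Markov's inequality gives $\epsilon\le\pi_B(L>M)=O(M^{-1-\gamma})$. By (5),

$$nt\epsilon\le\ell\sqrt n\,\epsilon\to0,\qquad\mathbb E[W_b\mid t]=(1+t\epsilon)^b=1+o(1),\tag{6}$$

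uniformly in $t$.

Let $w=\mathbb E_S(1-X)^2\le\sigma^2$ and $\bar w=w+1/\ell$. The summands of $\hat w$ lie in $[0,2M^2]$, so the multiplicative Chernoff bound gives

$$\mathbb P\big(|\hat w-\bar w|>\eta\bar w\big)\le2\exp\Big(-\frac{\eta^2m\bar w}{6M^2}\Big)\le e^{-\Omega(\ell^{3/2})}=O(1/n).$$

Outside this event,

$$nt^2w\le(1-\eta)\ell,\qquad\frac1{nt}\le\frac{\sigma+o(1)}{\sqrt{n\ell}},\qquad t\ge n^{-1/2}.\tag{7}$$

In the next step we condition on such a $t$ and on $K\in\{1,\dots,K_0\}$. All estimates are uniform in both.

**Step 3: Early stopping is negligible.** We first record two tail bounds.

Let $\Sigma_k=\sum_{i\le k}(1-X_i)$, so that $\log W_k\le t\Sigma_k$. For $1\le j\le b$, the process $\exp(\Sigma_k/\sqrt j)$ is a submartingale. Since $e^x\le1+x+x^2$ for $x\le1$, its mean at time $j$ is at most $\exp(\sqrt j\,\epsilon+w)=O(1)$. Doob's inequality gives

$$\mathbb P\Big(\max_{k\le j}\log W_k>t\ell\sqrt j\Big)=O(1/n).\tag{8}$$

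The $G_i$ are nonnegative, with mean $t$ and second moment $t+2t^2\le3t$. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$\mathbb P\big(D_j<(1-\eta)jt\big)\le e^{-\eta^2jt/6}=O(1/n)\qquad\text{for }j\ge n^{2/3}.\tag{9}$$

Put $k_0=\lceil n^{2/3}\rceil$ and $k_1=\lfloor n/\ell^4\rfloor$. Exclude the events in (8) for $j\in\{k_0,k_1\}$ and those in (9) for $j\in\{k_0,k_1,b\}$. There are then three ranges of $k$.

- For $k\le k_0$, we have $(1+t)W_k\Gamma(D_k)\le\exp\big(t+t\ell\sqrt{k_0}-2^{-K_0}\big)\le1$. This holds because $t\ell\sqrt{k_0}\le n^{-1/6+o(1)}$, while $2^{-K_0}=n^{-o(1)}$.
- For $k_0\le k\le k_1$, we have $W_k\le e$ and $\Gamma(D_k)\le K_0/D_{k_0}=O(K_0n^{-1/6})$. Again the stopping condition is not met.
- For $k\ge k_1$, we have $(1+t)\Gamma(D_k)\le(1+t)K_0/D_{k_1}\le\ell^5/\sqrt n$.

Thus $\tau<b$ requires $\max_{k\le b}W_k>\sqrt n/\ell^5$.

Let $p=1+\eta/2$. For $|x|\le1/\ell$, Taylor's theorem gives

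$$(1+x)^p\le1+px+\frac{p(p-1)}{2(1-1/\ell)}x^2.$$

Using (5)–(7) and $p(1-\eta)\le1-\eta/2$, we obtain

$$\mathbb E[W_b^p]\le\exp\Big(pnt\epsilon+\frac{p(p-1)(1-\eta)\ell}{2(1-1/\ell)}\Big)\le O(1)\exp\Big(\frac{\eta\ell}4-\frac{\eta^2\ell}8\Big).$$

The process $W_k^p$ is a submartingale, so Doob's inequality yields

$$\mathbb P\Big(\max_{k\le b}W_k>\frac{\sqrt n}{\ell^5}\Big)=O\Big(\ell^{10}n^{-1/2}e^{-\sqrt\ell/8}\Big)=o\big((n\ell)^{-1/2}\big).$$

We conclude that $\tau=b$ and $D_b\ge(1-\eta)bt$, except with probability $o((n\ell)^{-1/2})$.

**Step 4: The rejection probability.** The coin draws target samples with probability $W\Gamma(D)\le1$. Given $K$ and a value of $t$ satisfying (7), Step 3 and (6) bound the expectation of this probability by

$$\frac{K(1/e+1/\ell)}{2(1-\eta)bt}\,\mathbb E[W_b\mid t]+o\big((n\ell)^{-1/2}\big)\le\frac{K(\sigma+o(1))}{2e\sqrt{n\ell}}+o\big((n\ell)^{-1/2}\big).$$

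Let $z_M=\mathbb E_S[gX]\in[z-\epsilon,z]$. Each trial in line 1 of Algorithm 2 is skipped with probability $2/(M+2)$, and selects a draft with probability $z_M/(M+2)$. Hence $\mathbb E[K]\le2/z_M$. The coin therefore causes a rejection with probability at most

$$\frac{\sigma+o(1)}{e\,z\sqrt{n\ell}}.$$

Line 3 draws target samples only if the coin has already done so. The only other way to reject is that line 1 selects no draft and Algorithm 1 then rejects on block III. The first of these events has probability at most

$$\Big(\frac2{2+z_M}\Big)^{K_0}+\Big(1-\frac{z_M}M\Big)^m=e^{-\Omega(\sqrt\ell)}.$$

The second is independent of it and has probability $O(\sqrt{\ell/n})$, by Theorem 2. Their product is $o((n\ell)^{-1/2})$. Together with part (a), this proves the stated limit.

**Step 5: The number of target samples.** For $K\ge1$ we have $\Gamma(D)Q\le K+1+\ell D\,\Gamma(D)\le3\ell K$. Since $W_k$ is a submartingale, (6) gives $\mathbb E[W_\tau\mid K,t]\le1+o(1)$. The coin thus uses $\mathbb E[W\Gamma(D)Q]=O(\ell)$ target samples.

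Line 3 uses none if $\epsilon=0$. Otherwise it uses $\mathbb P(\kappa=1)/\epsilon\le\mathbb E[K]/2$ in expectation. Line 4 uses at most $1/z$ in expectation. Hence $\mathbb E[N]=O(\log n)$. ∎
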